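# Robust Subspace Approximation in a Stream: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fitting a $k$-dimensional subspace to the rows of a matrix $A\in\mathbb R^{n\times d}$ so as to minimize the sum of Euclidean distances. Levin, Sevekari and Woodruff showed that a $(1+\epsilon)$-approximation can be found in one pass over a turnstile stream, by an algorithm that also runs in input sparsity time. We give a short, self-contained proof of their theorem with all of its time and space bounds. The main observation is that one sparse oblivious sketch $SA$ already suffices to span a near-optimal subspace, using only small integer combinations of its rows. The algorithm tries every such combination and uses a second sketch to pick the best. The analysis needs only linear algebra and the inequalities of Markov and Hoeffding.

## 1 Introduction

In robust subspace approximation, the input is a matrix $A$ with rows $a_1,\dots,a_n\in\mathbb R^d$. The task is to find a $k$-dimensional subspace $V$ for which $\sum_i \operatorname{dist}(a_i,V)$ is within a factor $1+\epsilon$ of its minimum. Because the distances are not squared, a few outliers have less influence than they do in the SVD. Ding et al. [6] proposed the objective for this reason.

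Shyamalkumar and Varadarajan [17] and Deshpande and Varadarajan [5] showed that the span of $\operatorname{poly}(k/\epsilon)$ rows contains a near-optimal subspace. Clarkson and Woodruff [3] proved the problem NP-hard and gave an algorithm with running time $O(\operatorname{nnz}(A))+(n+d)\operatorname{poly}(k/\epsilon)+\exp(\operatorname{poly}(k/\epsilon))$. Levin, Sevekari and Woodruff [10] carried their framework over to turnstile streams.

To our knowledge, [10] has remained the only proof of the full streaming result. Mahabadi et al. [12] simulate adaptive sampling in a turnstile stream, obtaining either a $4(k+1)!$ approximation or a bicriteria solution. Feng, Kacham and Woodruff [8] simplify parts of [3], and nearly optimal strong coresets are now known [20, 11]. These constructions, however, sample rows in a data-dependent way.

**Our Contributions.** We reprove the main theorem of [10], their Theorem 3.2, with a simpler algorithm. The proof uses no coarse approximation, no residual sampling, and no data structure for recovering rows. It also avoids Dvoretzky's theorem and solvers for polynomial inequalities. As a by-product, the number of entries in the sketch does not depend on $n$. The polynomials in $k/\epsilon$ have high degree, and we have not tried to optimize them.

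*Streaming Model.* A turnstile stream starts from $A=0$ and makes updates $A_{ij}\leftarrow A_{ij}+\delta$, with $\delta$ of either sign. We maintain $SA$ and $CAR$, where $S$, $C$ and $R$ are random integer matrices with short seeds. The two sketches have $d\operatorname{poly}(k/\epsilon)$ entries in total.

*Distributed Model.* Both sketches are linear. If $A$ is a sum of matrices held by different machines, each machine sends its two sketches to a coordinator, who adds them. The one-round distributed result of [10] therefore follows as well.

## 2 Notation and Terminology

Vectors are rows unless introduced as columns, $\|\cdot\|$ is the Euclidean norm, and $\mathcal I$ is the identity matrix. We may assume that $k\le\min(n,d)$ and that $1/\epsilon$ is an integer of size at least $100$. It suffices to prove an approximation factor of $1+O(\epsilon)$. As in [10], running time counts arithmetic operations.

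**Definition 2.1** (Cost). For a matrix $B$ with rows $b_i$, let $\|B\|_{2,1}=\sum_i\|b_i\|$. For a subspace $V$, let $\operatorname{cost}_A(V)=\sum_i\operatorname{dist}(a_i,V)$. For a matrix $Y$, let $\operatorname{cost}_A(Y)$ be the cost of its row span. Let $\Delta^*$ be the minimum of $\|A-AX\|_{2,1}$ over $X$ of rank $k$, attained at $X^*$.

We have $\operatorname{cost}_A(Y)\le\|A-UY\|_{2,1}$ for every $U$. If $X$ is the orthogonal projection onto $V$, then $\operatorname{cost}_A(V)=\|A-AX\|_{2,1}$.

**Definition 2.2** (Pareto vector). Let $N$ be the least power of two with $N\ge 3n/\epsilon^4$. A *Pareto vector* $c\in\mathbb Z^n$ has entries $c_i=\sigma_i\lfloor N/\omega_i\rfloor$, where the pairs $(\sigma_i,\omega_i)$ are uniform on $\{\pm1\}\times[N]$ and 3-wise independent.

Counting values of $\omega_i$ gives, for all $x>0$,
$$\frac1{x+1}-\frac1N\ \le\ \mathbb P[|c_i|>x]\ \le\ \frac1x. \tag{1}$$

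**Definition 2.3** (Sketching matrices).

- A *sparse Pareto matrix* $S\in\mathbb Z^{m\times n}$ has $S_{h(i),i}=c_i$ and zeros elsewhere, where $c$ is a Pareto vector.
- A *dense Pareto matrix* $C\in\mathbb Z^{q\times n}$ has independent Pareto vectors as its rows.
- A *Count-Sketch matrix* $R\in\mathbb Z^{d\times r}$ has $R_{j,g(j)}=\phi_j$ and zeros elsewhere, where the $\phi_j$ are 4-wise independent uniform signs.

The hash functions $h:[n]\to[m]$ and $g:[d]\to[r]$ have uniform, pairwise independent values, and are drawn independently of everything else.

We take $m$ and $r$ to be powers of two. Each of $c,\phi,h,g$ can then be stored as a random polynomial of degree at most three over a binary field.

The following truncation bound is used throughout.

**Lemma 2.1.** *Let $b_i$ be fixed vectors with $\sum_i\|b_i\|\le\beta$. Let $\xi_i=c_ib_i$, where the $c_i$ are pairwise independent and each is distributed as an entry of a Pareto vector. For all $\tau,t>0$:*

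*(a) $\sum_i\mathbb P[\|\xi_i\|>\tau]\le\beta/\tau$.*

*(b) $\mathbb P[\max_i\|\xi_i\|\le\tau\text{ and }\|\sum_i\xi_i\|>t]\le2\tau\beta/t^2$.*

*(c) With probability at least $1-3\beta/\tau$, every $\xi_i$ and the sum $\sum_i\xi_i$ have norm at most $\tau$.*

*Proof.* Part (a) follows from (1). For (b), replace $\xi_i$ by zero whenever its norm exceeds $\tau$. The truncated vectors are pairwise independent and have mean zero. The $i$-th has second moment at most $\int_0^\tau2x\,\mathbb P[\|\xi_i\|>x]\,dx\le2\tau\|b_i\|$. Now apply Markov's inequality to the squared norm of their sum. Part (c) combines (a) and (b) with $t=\tau$. $\square$

By 3-wise independence, the lemma still applies to the other entries of a Pareto vector after conditioning on one pair $(\sigma_i,\omega_i)$.

## 3 Algorithm Overview

Like [5, 3, 10], we first find a low-dimensional space containing a good solution and then search inside it. In [10], that space is built in four steps: a crude Cauchy sketch, a round of noisy residual sampling, a Frobenius norm problem, and a second round of sampling. The search is a continuous optimization, handed to a solver for polynomial systems.

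Here the space is simply the row span of $SA$. One step of reweighted least squares shows that some near-optimal subspace is spanned by combinations of the rows of $A$ with *bounded* coefficients (Section 4.1). Any fixed bounded combination can be imitated by a small integer combination of the rows of $SA$ (Section 4.2). Sampling appears only in the proof of this last fact, so the algorithm never has to identify a sample. The candidates form a finite list, so choosing among them takes only a union bound.

Several ingredients come from earlier work.

- Regressing against the unknown optimal factor follows Sarlós [16]. Woodruff and Yasuda [19] use regression to obtain spanning sets for the present objective.
- Reweighting by inverse distances goes back to Weiszfeld [18]. Combining residuals with the row norms of a well-conditioned basis is standard in sampling [4].
- Scaling by inverse uniform variables and then hashing is the precision sampling of Andoni, Krauthgamer and Onak [1], which is applied to matrix rows in [12, 14]. The Cauchy analogue of $S$ is due to Meng and Mahoney [13].
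- Enumerating small discretized matrices is reminiscent of the sketch-guessing method of Ban et al. [2].

What we believe is new is Theorem 4.1, together with the proof of the streaming theorem that it allows.

Let $s=\Theta(k^6/\epsilon^4)$, $m=s^3$ and $r=\Theta(m^2/\epsilon^2)$ be powers of two, with sufficiently large implied constants. Put
$$\mathcal L=\{-m^3,\dots,m^3\}^{k\times m},\qquad T=2/\epsilon^3.$$
Let $q$ be the least multiple of $T$ with $2|\mathcal L|\exp(-q\epsilon^8/2)\le0.01$. Then $m,r,q$ are $\operatorname{poly}(k/\epsilon)$, and $|\mathcal L|=\exp(\operatorname{poly}(k/\epsilon))$. For a matrix $M$ with $q$ rows, define
$$\operatorname{score}(M)=\frac1T\cdot\big(\text{the }(q/T)\text{-th largest row norm of }M\big).$$

---

**Algorithm 1** SKETCHANDENUMERATE

**Input:** $A\in\mathbb R^{n\times d}$, given by turnstile updates

**Output:** a rank-$k$ projection $X$, in factored form

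1. Draw $S$, $C$, $R$ independently, as in Definition 2.3.
2. Maintain $SA$ and $CAR$. When the stream ends, compute $SAR$.
3. For each $L\in\mathcal L$, let $Q_L\in\mathbb R^{r\times r}$ be the projection onto the orthogonal complement of the row span of $LSAR$. Keep a matrix $\hat L$ that minimizes $\operatorname{score}(CAR\,Q_L)$.
4. **return** the orthogonal projection onto a $k$-dimensional subspace containing the rows of $\hat LSA$.

---

**Theorem 3.1** (Levin, Sevekari and Woodruff [10]). *With probability at least $0.94$, Algorithm 1 returns a rank-$k$ matrix $X$ with*
$$\|A-AX\|_{2,1}\le(1+O(\epsilon))\Delta^*.$$
*Its running time is*
$$O(\operatorname{nnz}(A))+(n+d)\operatorname{poly}(k\log(nd)/\epsilon)+\exp(\operatorname{poly}(k/\epsilon)).$$
*On a turnstile stream it uses one pass, $d\operatorname{poly}(k\log(nd)/\epsilon)$ space, and $\operatorname{poly}(k\log(nd)/\epsilon)$ time per update.*

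*Proof.* We expose $S$, then $R$, then $C$, and apply one result from the following sections to each.

1. With probability at least $0.96$, some $L\in\mathcal L$ has $\operatorname{cost}_A(LSA)\le(1+\epsilon)^2\Delta^*$. This is Theorem 4.1.
2. With probability at least $0.99$, every $L$ has $\|ARQ_L\|_{2,1}=\operatorname{cost}_{AR}(LSAR)\in(1\pm\epsilon)\operatorname{cost}_A(LSA)$. This is Theorem 5.1, applied to the row span of $SA$.
3. With probability at least $0.99$, every $L$ has $\operatorname{score}(CARQ_L)\in(1\pm10\epsilon)\|ARQ_L\|_{2,1}$. This is Theorem 5.2 with a union bound over $\mathcal L$. The matrices $ARQ_L$ are fixed before $C$ is drawn.

When all three events hold,
$$\|A-AX\|_{2,1}\le\operatorname{cost}_A(\hat LSA)\le\frac{(1+\epsilon)(1+10\epsilon)}{(1-\epsilon)(1-10\epsilon)}(1+\epsilon)^2\Delta^*=(1+O(\epsilon))\Delta^*.$$

For the running time, first tabulate $S$, $C$ and $R$ in time $(n+d)\operatorname{poly}(k\log(nd)/\epsilon)$. Each nonzero of $A$ contributes to one entry of $SA$ and one entry of $AR$, for a total of $O(\operatorname{nnz}(A))$ operations. Initializing these arrays, forming $C(AR)$ and $SAR$, and carrying out line 4 take time $(n+d)\operatorname{poly}(k/\epsilon)$. Line 3 takes $\operatorname{poly}(k/\epsilon)$ time per candidate.

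In a stream, we store $O(q)$ seeds and $md+qr$ sketch entries. An update changes one entry of $SA$ and one column of $CAR$, with coefficients computed from the seeds. Line 3 reuses its space from one candidate to the next. For integer data bounded by $\operatorname{poly}(nd)$, the sketch entries are integers of $O(\log(nd/\epsilon))$ bits. By comparing squared scores, lines 3 and 4 can be carried out exactly on rationals of $\operatorname{poly}(k\log(nd)/\epsilon)$ bits. So the space bound also holds in bits. $\square$

## 4 A Short List of Candidates

**Theorem 4.1.** *With probability at least $0.96$ over $S$, some $L\in\mathcal L$ satisfies $\operatorname{cost}_A(LSA)\le(1+\epsilon)^2\Delta^*$.*

The objects constructed in this section are used only in the analysis.

### 4.1 A Solution with Bounded Coefficients

**Fact 4.1** (Auerbach). *Every $k$-dimensional subspace of $\mathbb R^n$ is the column span of a matrix $U\in\mathbb R^{n\times k}$ whose columns have unit $\ell_1$ norm and which satisfies $\|Uv\|_1\ge\|v\|_\infty$ for all columns $v\in\mathbb R^k$.*

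*Proof.* Among $k$-tuples of $\ell_1$-unit vectors in the subspace, choose one spanning the largest volume. Replacing the $j$-th vector by $Uv/\|Uv\|_1$ multiplies the volume by $|v_j|/\|Uv\|_1$, so this ratio is at most $1$. $\square$

**Lemma 4.1.** *There are $U\in\mathbb R^{n\times k}$ and $Z\in\mathbb R^{k\times n}$ such that*
$$ZU=\mathcal I,\qquad\|U\|_{2,1}\le k,\qquad\|A-UZA\|_{2,1}\le(1+\epsilon)\Delta^*,$$
*and every column of $Z$ has norm at most $K=2k^2/\epsilon$.*

*Proof.* Apply Fact 4.1 to a $k$-dimensional space containing the columns of $AX^*$, and write $AX^*=UY^*$. The entries of $U$ have total absolute value $k$, so $\|U\|_{2,1}\le k$. Let $u_i$ be the rows of $U$ and let $\rho_i=\|a_i-u_iY^*\|$, so that $\sum_i\rho_i=\Delta^*$. Reading $0/0$ as $0$, define positive weights
$$w_i=\frac{\rho_i}{\Delta^*}+\frac{\epsilon\|u_i\|}{k}+\frac\epsilon n,\qquad\text{so that}\qquad\sum_iw_i\le1+2\epsilon\le2.$$

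Let $D=\operatorname{diag}(1/w_i)$ and $G=U^{\mathsf T}DU$. By Cauchy–Schwarz, every column $v$ satisfies
$$v^{\mathsf T}Gv=\sum_i\frac{(u_iv)^2}{w_i}\ge\frac{\|Uv\|_1^2}{\sum_iw_i}\ge\frac{\|v\|^2}{2k}.$$
So $G$ is invertible, and its inverse has operator norm at most $2k$. Set $Z=G^{-1}U^{\mathsf T}D$. Then $ZU=\mathcal I$, and column $i$ of $Z$ has norm at most $2k\|u_i\|/w_i\le K$.

By the normal equations, $Y=ZA$ minimizes $\sum_i\|a_i-u_iY\|^2/w_i$. We apply Cauchy–Schwarz, compare with $Y^*$, and use $\rho_i\le w_i\Delta^*$:
$$\|A-UZA\|_{2,1}^2\le\Big(\sum_iw_i\Big)\sum_i\frac{\|a_i-u_iZA\|^2}{w_i}\le(1+2\epsilon)\sum_i\frac{\rho_i^2}{w_i}\le(1+2\epsilon)(\Delta^*)^2.\qquad\square$$

### 4.2 Imitating Bounded Combinations

**Lemma 4.2.** *Fix a matrix $B$ with $n$ rows and $\|B\|_{2,1}\le1$, and a matrix $Z\in\mathbb R^{k\times n}$ whose columns $z_i$ have norm at most $1$. With probability at least $0.96$, some $L\in\mathcal L$ satisfies*
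$$\|m^{-2}LSB-ZB\|_F=O(1/\sqrt s),$$
*where the implied constant is absolute.*

*Proof.* Let $p_i$ be the least positive multiple of $1/N$ that is at least $\min(1,s\|b_i\|)$. Then $p_i\le1$ and $\sum_ip_i\le s+n/N\le2s$. The set
$$J=\{i:\omega_i\le Np_i\}$$
contains each $i$ with probability $p_i$. For $i\in J$ we have $|c_i|\ge\lfloor1/p_i\rfloor\ge1/(2p_i)$, so the column $\alpha_i=z_i/(p_ic_i)$ has norm at most $2$.

Row $h(i)$ of $SB$ equals $c_ib_i+\nu_i$, where $\nu_i$ is the sum of $c_jb_j$ over all $j\ne i$ with $h(j)=h(i)$. Build $\Lambda\in\mathbb R^{k\times m}$ from the zero matrix by adding $\alpha_i$ to column $h(i)$ for each $i\in J$. Then
$$\Lambda SB=\sum_{i\in J}\frac{z_ib_i}{p_i}+\sum_{i\in J}\alpha_i\nu_i. \tag{2}$$
Each of the following events fails with probability at most $0.01$.

1. *The first sum in (2) is within $10/\sqrt s$ of $ZB$ in Frobenius norm.* Its mean is $ZB$. By pairwise independence, its mean squared error is at most $\sum_{i:p_i<1}\|b_i\|^2/p_i\le1/s$. Apply Markov's inequality.

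2. *$|J|\le200s$.* This is again Markov's inequality.

3. *Every $i\in J$ has $\|\nu_i\|\le\tau$, where $\tau=600s/m$.* Condition on $h$ and $(\sigma_i,\omega_i)$, and apply Lemma 2.1(c) to $\nu_i$. On average over $h$, the other rows of $B$ in bucket $h(i)$ have total norm at most $1/m$. Hence $\mathbb P[i\in J\text{ and }\|\nu_i\|>\tau]\le3p_i/(m\tau)$. Sum over $i$.

4. *Every row of $SB$ has norm at most $300$.* Condition on $h$, apply Lemma 2.1(c) to each bucket, and add the failure probabilities.

Suppose all four hold. Since $m=s^3$, equation (2) gives
$$\|\Lambda SB-ZB\|_F\le10/\sqrt s+400s\tau=O(1/\sqrt s).$$
The entries of $\Lambda$ have absolute value at most $400s\le m$. Rounding $m^2\Lambda$ entrywise to the nearest integer therefore gives some $L\in\mathcal L$. Each of the $m$ columns of $m^{-2}L-\Lambda$ has norm at most $\sqrt k/m^2$. Hence $\|(m^{-2}L-\Lambda)SB\|_F\le300\sqrt k/m$, which is $O(1/\sqrt s)$ because $k\le s$. $\square$

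### 4.3 Proof of Theorem 4.1

Take $U$ and $Z$ from Lemma 4.1, and let $E=A-UZA$. Since $ZU=\mathcal I$, we have $ZE=0$. Apply Lemma 4.2 to $Z/K$ and
$$B=\Big[\ \frac{U}{2k}\ \Big|\ \frac{E}{2\|E\|_{2,1}}\ \Big],$$
where the second block is zero if $E=0$. With probability at least $0.96$, there is an $L\in\mathcal L$ for which $Z'=Km^{-2}LS$ satisfies
$$\|(Z'-Z)B\|_F=O(K/\sqrt s)\le\frac{\epsilon}{4k},$$
by the choice of $s$. Reading the two blocks separately gives
$$\|Z'U-\mathcal I\|_F\le\frac12,\qquad\|Z'E\|_F\le\frac{\epsilon}{2k}\|E\|_{2,1}.$$
So $Z'U$ has an inverse of operator norm at most $2$. The matrix
$$Y=(Z'U)^{-1}Z'A=ZA+(Z'U)^{-1}Z'E$$
has the same row span as $LSA$. Therefore
$$\operatorname{cost}_A(LSA)\le\|A-UY\|_{2,1}\le\|E\|_{2,1}+2\|U\|_{2,1}\|Z'E\|_F\le(1+\epsilon)\|E\|_{2,1}\le(1+\epsilon)^2\Delta^*.\qquad\square$$

## 5 Choosing a Candidate

It remains to estimate the costs of the candidates. Guarantees of the two kinds below are known, and we give direct proofs of the versions we need.

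### 5.1 Right Dimension Reduction

The matrix $R$ lets us apply the dense matrix $C$ within input sparsity time. The next statement is a variant of the lopsided embeddings of [3]. Its proof starts from the second moment argument for Count-Sketch in [13, 15].

**Theorem 5.1.** *Fix a subspace $W\subseteq\mathbb R^d$ of dimension at most $m$. With probability at least $0.99$ over $R$, every subspace $V\subseteq W$ satisfies $\operatorname{cost}_{AR}(VR)\in(1\pm\epsilon)\operatorname{cost}_A(V)$.*

*Proof.* Let $\Gamma=RR^{\mathsf T}-\mathcal I$. For unit vectors $x$ and $y$,
$$x\Gamma y^{\mathsf T}=\sum_{j<l}\mathbf 1[g(j)=g(l)]\,\phi_j\phi_l\,(x_jy_l+x_ly_j).$$
The terms have mean zero and are uncorrelated, so $\mathbb E(x\Gamma y^{\mathsf T})^2\le2/r$.

For a subspace $H$, let $\gamma(H)$ be the maximum of $|x\Gamma y^{\mathsf T}|$ over $x,y$ in the unit ball of $H$. This is at most the Frobenius norm of the form in an orthonormal basis of $H$. Thus $\mathbb E\gamma(H)\le\mu:=(m+1)\sqrt{2/r}$ whenever $\dim H\le m+1$.

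Put $\gamma_0=\gamma(W)$, $\gamma_i=\gamma(W+\operatorname{span}(a_i))$ and $\delta_i=\operatorname{dist}(a_i,W)$. By Markov's inequality, except with probability $6\mu/\epsilon\le0.01$,
$$\gamma_0\le\frac\epsilon2\qquad\text{and}\qquad\sum_i\gamma_i\delta_i\le\frac\epsilon4\sum_i\delta_i. \tag{3}$$

For $v\in W$, let $x=a_i-v$ and let $x'$ be the projection of $x$ onto $W$. Then $\|x'\|\le\|x\|$ and $\|x-x'\|=\delta_i$. Since $\Gamma$ is symmetric,
$$\big|\|xR\|^2-\|x\|^2\big|=\big|x'\Gamma x'^{\mathsf T}+(x+x')\Gamma(x-x')^{\mathsf T}\big|\le\gamma_0\|x\|^2+2\gamma_i\delta_i\|x\|.$$
The left side is at least $\|x\|\cdot\big|\|xR\|-\|x\|\big|$, so $\big|\|xR\|-\|x\|\big|\le\gamma_0\|x\|+2\gamma_i\delta_i$. Minimizing over $v\in V$ gives
$$|\operatorname{dist}(a_iR,VR)-\operatorname{dist}(a_i,V)|\le\gamma_0\operatorname{dist}(a_i,V)+2\gamma_i\delta_i.$$
Sum over $i$, and use (3) together with $\delta_i\le\operatorname{dist}(a_i,V)$. $\square$

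### 5.2 Left Dimension Reduction

As in Indyk's sketch [9], we read a norm from an order statistic. See [1] for another way to sketch mixed norms. In place of stable distributions, we use the classical principle that a large heavy-tailed sum usually comes from a single large term [7, Section VIII.8]. This needs only 3-wise independence.

**Theorem 5.2.** *For a fixed matrix $B$ with $n$ rows, $\operatorname{score}(CB)\in(1\pm10\epsilon)\|B\|_{2,1}$ with probability at least $1-2\exp(-q\epsilon^8/2)$.*

*Proof.* The case $B=0$ is trivial, so scale to $\|B\|_{2,1}=1$. A row of $CB$ has the form $y=\sum_i\xi_i$ with $\xi_i=c_ib_i$. We claim that
$$\frac{1-7\epsilon}{t}\le\mathbb P[\|y\|>t]\le\frac{1+7\epsilon}{t}\qquad\text{for }\epsilon^{-3}\le t\le3\epsilon^{-3}. \tag{4}$$
Let $F_i$ be the event that $y-\xi_i$ and all $\xi_j$ with $j\ne i$ have norm at most $\epsilon t$. By Lemma 2.1(c), $\mathbb P[F_i\mid c_i]\ge1-3/(\epsilon t)\ge1-3\epsilon^2$.

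For the lower bound, the events $F_i\cap\{\|\xi_i\|>(1+\epsilon)t\}$ are disjoint, and each implies $\|y\|>t$. Using (1), $\|b_i\|\le\epsilon t$ and $n/N\le\epsilon/t$, we get
$$\mathbb P[\|y\|>t]\ge(1-3\epsilon^2)\sum_i\Big(\frac{\|b_i\|}{(1+2\epsilon)t}-\frac1N\Big)\ge\frac{(1-3\epsilon^2)(1-3\epsilon)}{t}\ge\frac{1-7\epsilon}{t}.$$

For the upper bound, $\|y\|>t$ forces one of three events.

- Every $\|\xi_i\|$ is at most $\epsilon t$, and $\|y\|>t$. By Lemma 2.1(b), this has probability at most $2\epsilon/t$.
- For some $i$, $\|\xi_i\|>\epsilon t$ and $F_i$ fails. By Lemma 2.1(a), this has probability at most $3\epsilon^2/(\epsilon t)=3\epsilon/t$.
- For some $i$, $\|\xi_i\|>(1-\epsilon)t$. By Lemma 2.1(a), this has probability at most $(1+2\epsilon)/t$.

Adding the three bounds proves (4).

Now let $t_\pm=(1\pm10\epsilon)T$. By (4),
$$\mathbb P[\|y\|>t_+]\le\frac{1-\epsilon}{T},\qquad\mathbb P[\|y\|>t_-]\ge\frac{1+\epsilon}{T}.$$
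The $q$ rows of $CB$ are independent, so Hoeffding's inequality applies. Except with probability $2\exp(-2q\epsilon^2/T^2)=2\exp(-q\epsilon^8/2)$, fewer than $q/T$ row norms exceed $t_+$ and more than $q/T$ exceed $t_-$. In that case the $(q/T)$-th largest row norm lies in $[t_-,t_+]$. $\square$
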